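\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Cp}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{The number of holes needed for a second order\\ Taylor expansion in the hole volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider volume integrals and the $L^2$ tracking functional of a linear elliptic equation whose right hand side depends on the shape. Sturm showed that their topological expansion with respect to finitely many balls is a second order Taylor expansion in the ball volumes in dimension two, whereas an intermediate term appears in dimension three. We ask how many balls it takes to cancel this term. The balls are disjoint, have total volume $t$, and may depend on $t$ in any way, but not on the integrand or the target.

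In dimension three we find three regimes, each with a lower bound and a construction. If the first topological derivative ranges over $C^2$, the number of balls needed is of order $t^{-1/2}$. For $C^3$ it is $\exp(\Theta((\ln\ln\frac1t)^2))$. For $C^k$ with $4\le k\le\infty$ it is $(\ln\frac1t)^{\Theta(1)}$. In particular no bounded number suffices.

For volume integrals with smooth integrands in dimension $d\ge2$ we also determine a sharp exponent. With $O((\ln\frac1t)^\kappa)$ balls the remainder of the second order expansion can be brought below any prescribed power of $t$ if $\kappa>d$, and this is impossible if $\kappa<d$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the limits of second order topological expansions for the cost functionals
\begin{equation}\label{eq:costs}
J_0(\Omega)=\int_\Omega f\,dx,\qquad J_1(\Omega)=\int_\Dsf (u_\Omega-u_r)^2\,dx,\qquad J_2(\Omega)=\int_{\Gamma_N}(u_\Omega-u_r)^2\,ds,
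\end{equation}
where the state $u_\Omega\in H^1(\Dsf)$ solves
\begin{equation}\label{eq:state}
-\Delta u_\Omega+\gamma u_\Omega=f_\Omega\ \text{ in }\Dsf,\qquad u_\Omega=u_D\ \text{ on }\Gamma,\qquad \partial_nu_\Omega=u_N\ \text{ on }\Gamma_N.
\end{equation}
Here $\gamma\ge0$, and $f_\Omega$ equals a constant $f_1$ in $\Omega$ and a constant $f_2\ne f_1$ elsewhere.

The topological derivative $DJ(\Omega)$ describes the effect of one small hole \cite{SZ,GGM}. Second order expansions with several holes are used for reconstruction in \cite{HLN,CLN}. For \eqref{eq:state} with $\gamma=0$, the complete expansion of $J_1$ with one hole of fixed shape is given in \cite{BGS}. The work closest to ours is that of Sturm \cite{St}, which builds on the topological state derivative of \cite{BMS}. It shows that for $d=2$ the expansions of \eqref{eq:costs} with respect to $n$ balls with fixed centres are second order Taylor expansions in the volumes. For $d=3$ they contain an additional term, which Sturm identifies as geometric. Indeed, a ball of volume $t$ satisfies
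\begin{equation}\label{eq:oneball}
\int_{B_\eps(x_1)}f\,dx=t f(x_1)+c_d\,t^{1+2/d}\Delta f(x_1)+o(t^{1+2/d}),\qquad c_d>0,
\end{equation}
and $1+2/d=5/3$ for $d=3$.

This leaves open whether the holes can be arranged so that their terms of order $t^{5/3}$ cancel. For one given $f$ with $\nabla f(x_1)\neq0$ it is enough to move the centre. But the holes in a topological expansion are chosen without knowledge of the data, and we keep this requirement. We show that cancellation is then still possible, that it needs an unbounded number of holes, and that this number can grow very slowly.

Several of our tools come from elsewhere. Coatings that cancel multipole terms of a small inclusion appear in \cite{AKLL}. Tuning a group of small obstacles by a fixed point argument is the method of Chesnel and Nazarov \cite{CN}. In those works finitely many coefficients are cancelled, whereas we need cancellation for all test functions at once. Our holes accumulate on thin Cantor sets of the kind studied in connection with Whitney extension operators, where local interpolation is a standard device; see \cite{GU,GP} and the references there. One of our lower bounds uses H\"ormander's $L^2$ estimate to reduce the degree of a polynomial. This idea is due to Bombieri \cite{Bo}, and it was applied to polynomials with multiple zeros by Waldschmidt \cite{Wa} and Skoda \cite{Sk}. We know of no earlier bounds on the number of holes needed for a Taylor expansion in the volume.

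\paragraph{Main contributions}
\begin{itemize}
\item lower bounds on the number of holes for $d=3$, with arbitrary centres and radii
\item constructions with the same types of growth, which restore the Taylor formula for $d=3$
\item the sharp exponent $d$ for remainders of arbitrarily high order
\end{itemize}

\subsection{Overview of the results}

\subsubsection{Second order Taylor expansions in dimension three}
Let $\Omega_t$ be obtained from $\Omega$ by adding or removing $N(t)$ disjoint balls of total volume $t$, all inside a fixed ball away from $\partial\Omega$. Suppose that $J_0(\Omega_t)$, or $J_1(\Omega_t)$, is a quadratic polynomial in $t$ up to $o(t^2)$ for all integrands, respectively targets, for which $DJ(\Omega)$ is of class $C^k$ on this ball. Then the least possible growth of $N(t)$ is as follows (Theorems~\ref{thm:A} and~\ref{thm:PDE}).
\begin{center}
\renewcommand{\arraystretch}{1.4}
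\begin{tabular}{c|c|c}
$k=2$ & $k=3$ & $4\le k\le\infty$\\ \hline
$\Theta(t^{-1/2})$ & $\exp\big(\Theta((\ln\ln\frac1t)^2)\big)$ & $(\ln\frac1t)^{\Theta(1)}$
\end{tabular}
\end{center}
For $k\ge4$ the construction is a small modification of the usual perturbation. One ball with fixed centre carries a fraction at least $1-\delta$ of the volume, with $\delta>0$ as small as we like, and the others are satellites around it. For $k\le3$ no ball can keep a fixed fraction of the volume. For $k\geq 3$ our constructions give expansions of $J_1$ and $J_2$ whose Hessian is twice the Gram matrix of averaged first state derivatives, with no correction on the diagonal.

\subsubsection{Remainders of high order}
Now let $d\ge2$, and ask that the second order expansion of $J_0$ have remainder $O(t^{K+1})$ for all smooth $f$. For every $K$ and every $\kappa>d$ this can be achieved with $O((\ln\frac1t)^\kappa)$ balls. Conversely, for $K\ge30d$ it forces
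\[
N(t)\ge c\,\big(\ln\tfrac1t\big)^{d\,(1-\ln(15d)/\ln K)}
\]
for all small $t$ (Theorem~\ref{thm:B}). For $d\in\{2,3\}$ the lower bound carries over to $J_1$ and the construction to $J_2$.

\paragraph{Notation}
The hold-all $\Dsf\subset\VR^d$ is a bounded $C^1$ domain whose boundary is split into $\Gamma$ and $\Gamma_N$, with $\Gamma$ of positive measure if $\gamma=0$. We take $u_D\in H^{1/2}(\Gamma)$, $u_N\in L^2(\Gamma_N)$ and an open set $\Omega\subset\Dsf$. We write $B_r(x)$ for open balls and $B:=B_1(0)$. All holes lie in an open ball $U$ with centre $x_1$ and radius at most $1/2$, such that $\overline U\subset\Dsf\setminus\partial\Omega$. We put $\pair{\mu}{f}:=\int f\,d\mu$ and
\[
L=L(t):=\ln(1/t).
\]
The positive constants $c,C$ may change from line to line. They may depend on $d$, $k$, $K$ and the family of holes, but not on $t$.

\section{Clouds of holes}

\subsection{Definitions and main theorems}

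\begin{definition}
A \emph{cloud} in $U$ is a family $(\omega_t)_{0<t\le t_0}$ such that $|\omega_t|=t$ and $\omega_t$ is a union of $N(t)<\infty$ open balls with disjoint closures contained in $U$. No regularity in $t$ is assumed. We set
\[
\nu_t:=t^{-1}\chi_{\omega_t}\,dx,\qquad
\Omega_t:=\begin{cases}\Omega\setminus\overline{\omega_t}&\text{if }U\subset\Omega,\\ \Omega\cup\omega_t&\text{otherwise.}\end{cases}
\]
\end{definition}

Thus $\nu_t$ is a probability measure and $J_0(\Omega_t)-J_0(\Omega)=\pm t\pair{\nu_t}{f}$.

\begin{definition}
Let $k\in\{2,3,\dots,\infty\}$. A cloud is \emph{$C^k$-Taylor} if for every $f\in C^k(\overline U)$ there are numbers $T_1(f),T_2(f)$ with
\begin{equation}\label{eq:taylor}
\int_{\omega_t}f\,dx=tT_1(f)+t^2T_2(f)+o(t^2)\qquad\text{as }t\searrow0.
\end{equation}
It has \emph{order $K\ge2$} if for every $f\in C^\infty(\overline U)$ this holds with remainder $O(t^{K+1})$.
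\end{definition}

\begin{theorem}\label{thm:A}
Let $d=3$. The following inequalities are meant for all sufficiently small $t$.
\begin{itemize}
\item[(a)] Every $C^2$-Taylor cloud has $N(t)\ge ct^{-1/2}$. There is one with $N(t)\le Ct^{-1/2}$.
\item[(b)] Every $C^3$-Taylor cloud has $N(t)\ge e^{c(\ln L)^2}$. There is one with $N(t)\le e^{C(\ln L)^2}$.
\item[(c)] Let $4\le k\le\infty$. Every $C^k$-Taylor cloud has $N(t)\ge L^c$. For each $\delta\in(0,1)$ there is one with $N(t)\le L^C$ in which one ball has centre $x_1$ and volume at least $(1-\delta)t$.
\end{itemize}
The clouds constructed in (b) and (c) have $T_2=0$.
\end{theorem}

\begin{theorem}\label{thm:B}
Let $d\ge2$.
\begin{itemize}
\item[(a)] For every $K\ge2$ and $\kappa>d$ there is a cloud of order $K$ with $T_2=0$ and $N(t)\le CL^\kappa$.
\item[(b)] If $K\ge30d$, every cloud of order $K$ satisfies, for all sufficiently small $t$,
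\[
N(t)\ge cL^{d\beta},\qquad \beta:=1-\frac{\ln(15d)}{\ln K}.
\]
\end{itemize}
\end{theorem}

The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:exponent}. The existence statements are proved in Section~\ref{sec:construction}, except for the simplest one, which we give now.

\begin{example}
Let $d=3$ and fix a closed segment in $U$ of length $l$, parallel to the first axis. Divide it into $N=\lceil c\,t^{-1/2}\rceil$ equal parts and centre a ball of volume $t/N$ at each midpoint. For small $c$ this is a $C^2$-Taylor cloud.
\end{example}
\begin{proof}
The radius $\eps$ satisfies $N\eps\to(3c^2/4\pi)^{1/3}$, so the closed balls are disjoint if $c$ and $t$ are small. Let $\mu$ be the normalised length measure on the segment. Taylor's formula on each ball and the error formula of the midpoint rule give, for $f\in C^2(\overline U)$,
\[
\pair{\nu_t}{f}=\pair{\mu}{f}+\frac{\eps^2}{10}\pair{\mu}{\Delta f}-\frac{l^2}{24N^2}\pair{\mu}{\partial_1^2f}+o(\eps^2+N^{-2}).
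\]
Both $\eps^2/t$ and $N^{-2}/t$ converge, which proves \eqref{eq:taylor}.
\end{proof}

\subsection{Auxiliary result: uniform remainder estimates}

\begin{lemma}\label{lem:uniform}
\begin{itemize}
\item[(a)] Suppose that $\int_{\omega_t}f\,dx=tT_1(f)+O(t^2)$ for each $f\in C^k(\overline U)$. Then $\nu_t$ converges weakly to a probability measure $\mu$ on $\overline U$. If $k<\infty$, then
\begin{equation}\label{eq:H}
|\pair{\nu_t-\mu}{f}|\le Ct\|f\|_{C^k}\qquad\text{for all }f\in C^k(\overline U),\ 0<t\le t_0.
\end{equation}
If $k=\infty$, then \eqref{eq:H} holds for some finite $k\ge4$.
\item[(b)] For a cloud of order $K$ there is a finite $k$ such that
\begin{equation}\label{eq:HK}
|\pair{\nu_t}{f}-T_1(f)-tT_2(f)|\le Ct^K\|f\|_{C^k}\qquad\text{for all }f\in C^\infty(\overline U),\ 0<t\le t_0.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The functional $T_1=\lim\nu_t$ is positive and $T_1(1)=1$. So it is a probability measure $\mu$, and weak convergence follows by density. The family $t^{-1}(\nu_t-\mu)$ is pointwise bounded on the Banach or Fr\'echet space $C^k(\overline U)$. By the Banach--Steinhaus theorem it is equicontinuous, which is (a). In (b) its pointwise limit $T_2$ is therefore continuous, and we apply the same theorem to $t^{-K}(\nu_t-T_1-tT_2)$.
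\end{proof}

\section{Lower bounds in dimension $d=3$}\label{sec:lower}

In this section $d=3$ and the cloud satisfies \eqref{eq:H} with a finite $k$. The density of $\nu_t$ is at most $1/t$, and we show that this forces $\mu$ to branch at many scales. Each branch then needs a hole of its own.

\subsection{The limit measure has to branch}

\begin{lemma}\label{lem:variance}
Let $k\ge3$. For all $y\in\VR^3$ and $0<R\le1$,
\begin{equation}\label{eq:variance}
\int_{B_{3R}(y)}|z-y|^2\,d\mu(z)\ge c\,\mu(B_R(y))^5R^{2k-4}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $b:=\mu(B_R(y))>0$. Put $t:=\eps b^5R^{3k-6}$ with a small constant $\eps\le t_0$. Since $k\ge3$, we have $t\le\eps bR^k$. Testing \eqref{eq:H} with a cut-off function between $B_R(y)$ and $B_{2R}(y)$ gives
\[
\nu_t(B_{2R}(y))\ge b-CtR^{-k}\ge b/2.
\]
Hence $|\omega_t\cap B_{2R}(y)|\ge bt/2$. Among sets of given volume, the ball centred at $y$ minimises the integral of $|z-y|^2$. Therefore
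\[
\int_{B_{2R}(y)}|z-y|^2\,d\nu_t\ge ct^{-1}(bt)^{5/3}.
\]
Now let $f=|z-y|^2\chi$, where $\chi$ is a cut-off function between $B_{2R}(y)$ and $B_{3R}(y)$. Then $\|f\|_{C^k}\le CR^{2-k}$, and \eqref{eq:H} yields
\[
\pair{\mu}{f}\ge cb^{5/3}t^{2/3}-CtR^{2-k}=(c\eps^{2/3}-C\eps)\,b^5R^{2k-4}.
\]
It remains to fix $\eps$ small, independently of $y$ and $R$.
\end{proof}

\begin{remark}\label{rem:atoms}
By \eqref{eq:variance} the support of $\mu$ has no isolated point. If \eqref{eq:H} holds with $k\le3$, then $\mu$ has no atom either, because the left hand side of \eqref{eq:variance} is at most $9R^2\mu(B_{3R}(y)\setminus\{y\})=o(R^2)$. Hence the largest ball of a $C^2$-Taylor or $C^3$-Taylor cloud has volume $o(t)$.
\end{remark}

We call balls $B_{r_i}(y_i)$ \emph{separated} if the balls $B_{10r_i}(y_i)$ are pairwise disjoint. The \emph{mass} of a set is its $\mu$-measure.

\begin{lemma}\label{lem:split}
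Let $k\ge3$ and $A:=6(k+8)$. There is $a_*\in(0,\frac12]$ with the following property. Let $0<a\le a_*$, $0<R\le1$ and $\mu(B_R(x))\ge a$, and let $n$ be an integer with $2\le n\le1/a$. If $k\ge4$, assume also that $n=2$ and $a\le R$. Then there are $n$ separated balls $B_{r_i}(y_i)$ with
\[
\mu(B_{r_i}(y_i))\ge a^A,\qquad a^{An}R\le r_i\le R,\qquad B_{10r_i}(y_i)\subset B_{10R}(x).
\]
\end{lemma}
\begin{proof}
Put $b:=a^4$, $\lambda:=a^{k+8}$ and $R_i:=\lambda^iR$. We find balls of mass at least $\lambda^6=a^A$ with radii in $[R_n,R]$. The constant $a_*$ is chosen so small that all inequalities below hold.

\emph{Case 1: some $y\in B_R(x)$ has $\mu(B_{20R_n}(y))\ge b$.} Let $0\le i\le n-2$. Then $R_i^{2k-6}\ge a^{2k-6}$, since either $k=3$, or $i=0$ and $R\ge a$. Lemma~\ref{lem:variance} gives
\[
\int_{B_{3R_i}(y)}|z-y|^2\,d\mu\ge ca^{2k+14}R_i^2\ge34\lambda^2R_i^2.
\]
The ball $B_{5R_{i+1}}(y)$ contributes at most $25\lambda^2R_i^2$. So the annulus $\{5R_{i+1}\le|z-y|<3R_i\}$ has mass at least $\lambda^2$. It is covered by $C\lambda^{-3}$ balls of radius $r_i:=R_{i+1}/10$ with centres in the annulus. One of them, $B_{r_i}(y_i)$, has mass at least $c\lambda^5\ge\lambda^6$, and
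\[
B_{10r_i}(y_i)\subset\{4R_{i+1}<|z-y|<4R_i\}.
\]
As the last ball we take $B_{20R_n}(y)$, whose tenfold enlargement lies in $B_{4R_{n-1}}(y)$. The $n$ enlarged balls are disjoint and lie in $B_{5R}(x)$.

\emph{Case 2: there is no such $y$.} Every $y\in B_R(x)$ has $\mu(B_{20R_0}(y))\ge a\ge b$. Hence for some $i\in\{1,\dots,n\}$ the Borel set
\[
E:=\{y\in B_R(x):\ \mu(B_{20R_i}(y))<b\le\mu(B_{20R_{i-1}}(y))\}
\]
has mass at least $a/n\ge a^2$. A subset of $E$ with mutual distances at least $40R_{i-1}$ has at most $1/b$ points. Taking a maximal one, we see that $E$ is covered by $Cb^{-1}\lambda^{-3}$ cubes of diameter less than $R_i$.

We choose points of $E$ one after another. As long as fewer than $n$ points $y_j$ have been chosen, the set $E':=E\setminus\bigcup_jB_{20R_i}(y_j)$ has mass at least $a^2-nb\ge a^2/2$. So one of the cubes meets $E'$ in a set of mass at least $ca^2b\lambda^3\ge\lambda^6$, and we take the next point in that set. The balls of radius $R_i$ about the resulting $n$ points have all the required properties.
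\end{proof}

\subsection{Counting the holes}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:A}]
By Lemma~\ref{lem:uniform} we may assume \eqref{eq:H} with $k$ finite.

\emph{ad (a):} Let $\Lambda\ge1$, $s:=\Lambda t$ and $h:=\Lambda t^{1/2}$, with $t$ so small that $s\le t_0$ and $h\le1$. Mollify the indicator function of the $h$-neighbourhood of $\omega_t$ at radius $h$. This gives $0\le f\le1$ with
\[
f=1\text{ on }\omega_t,\qquad \|f\|_{C^2}\le Ch^{-2},\qquad |\operatorname{supp}f|\le C(t+N(t)h^3).
\]
Using \eqref{eq:H} at $t$ and at $s$, and then $\nu_s\le s^{-1}dx$, we get
\[
1-C/\Lambda\le\pair{\nu_s}{f}\le C/\Lambda+C\Lambda^2N(t)\,t^{1/2}
\]
with $C$ independent of $\Lambda$. Fixing $\Lambda$ large proves the claim.

For (b) and (c) we use the following observation. If there are $m$ separated balls $B_{r_i}(y_i)$ whose masses and radii all lie in $[\eps,1]$, then
\begin{equation}\label{eq:count}
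N(t)\ge m\qquad\text{for all }t\le c\,\eps^{k+1}.
\end{equation}
Indeed, \eqref{eq:H} gives $\nu_t(B_{2r_i}(y_i))\ge\eps-Ct\eps^{-k}>0$, so some hole meets $B_{2r_i}(y_i)$. Its diameter is at most $Ct^{1/3}\le\eps$, so it lies in $B_{10r_i}(y_i)$. These $m$ holes are distinct.

\emph{ad (b):} Let $g$ be an integer with $n:=2^g\ge1/a_*$, and put $a_j:=n^{-A^j}$. Start from $B_1(x_1)$, which has mass one. In round $j=0,\dots,g-1$ apply Lemma~\ref{lem:split} with $a=a_j$ to every ball of the previous round. We obtain $n^g=2^{g^2}$ separated balls of mass at least $a_g$ and radius at least $\prod_{j=1}^ga_j^n\ge a_g^{gn}=:\eps$. Here
\[
\ln(1/\eps)=g^2(2A)^g\ln2\le(8A)^g.
\]
So \eqref{eq:count} gives $N(t)\ge2^{g^2}$ whenever $L\ge C(8A)^g$. For small $t$ we can choose such a $g$ with $g\ge c\ln L$.

\emph{ad (c):} Put $a_g:=a_*^{(3A)^g}$. By Lemma~\ref{lem:split} with $n=2$, a ball whose mass and radius lie in $[a_g,1]$ yields two balls whose masses and radii lie in $[a_{g+1},1]$. Starting from $B_1(x_1)$ we obtain $2^g$ separated balls to which \eqref{eq:count} applies with $\eps=a_g$. Thus $N(t)\ge2^g$ whenever $L\ge C(3A)^g$, and so $N(t)\ge cL^{\ln2/\ln(3A)}$.
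\end{proof}

\section{Construction of clouds with few holes}\label{sec:construction}

Let $d\ge2$ and let $k\ge4$ be even. We use the grid
\[
G:=\tfrac1{kd}\{-\tfrac k2,\dots,\tfrac k2\}^d\subset B_{1/2}(0),\qquad M:=\#G=(k+1)^d.
\]
For $0<\theta\le1/M$ define the weights $w_g(\theta):=\theta$ for $g\ne0$ and $w_0(\theta):=1-(M-1)\theta\ge\theta$. The probability measure $\sigma_\theta:=\sum_{g\in G}w_g(\theta)\delta_g$ has barycentre zero. For a signed measure $\sigma$ on $\overline B$ we put
\[
\|\sigma\|_*:=\sup\{|\pair{\sigma}{f}|:\ \|f\|_{C^2(\overline B)}\le1\}.
\]

\subsection{Matching moments with one group of balls}

\begin{lemma}\label{lem:moments}
There are $c_0\in(0,1]$ and $C$, depending only on $d$ and $k$, with the following property. Let $\rho$ be a probability measure on $\overline B$, let $\tau>0$, and assume
\[
\eta:=\|\rho-\sigma_\theta\|_*+\tau^{2/d}\le c_0\theta.
\]
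Then there are numbers $v_g$ with $|v_g-w_g(\theta)|\le\theta/2$ and $\sum_gv_g=1$ such that the balls with centres $g\in G$ and volumes $\tau v_g$ have disjoint closures contained in $B$. Moreover, the normalised Lebesgue measure $\nu$ on their union satisfies
\begin{equation}\label{eq:moments}
|\pair{\nu-\rho}{f}|\le C\eta\,\|f-P\|_{C^2(\overline B)}
\end{equation}
for all $f\in C^2(\overline B)$ and all polynomials $P$ of degree at most $k$.
\end{lemma}
\begin{proof}
Let $V$ be the cube of all $v\in\VR^G$ with $|v_g-w_g(\theta)|\le\theta/2$. For $v\in V$ we have $0<v_g\le2$, so the balls have radii at most $C\tau^{1/d}$. For small $c_0$ their closures are disjoint and lie in $B$. Let $\nu^v$ be $\tau^{-1}$ times the Lebesgue measure on their union, and let $e^v:=\nu^v-\sum_gv_g\delta_g$. Taylor's formula gives $\|e^v\|_*\le C\tau^{2/d}$.

Let $\ell_g$, $g\in G$, be the tensor product Lagrange polynomials of the grid. Their span contains all polynomials of degree at most $k$. Define a continuous map $\Phi:V\to\VR^G$ by
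\[
\Phi(v)_g:=v_g+\pair{\rho-\nu^v}{\ell_g}=w_g(\theta)+\pair{\rho-\sigma_\theta-e^v}{\ell_g}.
\]
Then $|\Phi(v)_g-w_g(\theta)|\le C\eta\le\theta/2$ for small $c_0$. By Brouwer's theorem $\Phi$ has a fixed point $v\in V$. For this $v$ the measure $\nu^v-\rho$ annihilates every $\ell_g$, and in particular $\sum_gv_g=1$. Also $|v_g-w_g(\theta)|\le C\eta$, so $\|\nu^v-\rho\|_*\le C\eta$. This gives \eqref{eq:moments}.
\end{proof}

\subsection{Trees of satellites}

To every finite word $p$ with letters in $G$ we attach a centre $x_p$, a mass $a_p$ and a length $l_p$. The empty word has centre $x_1$, mass $1$ and a length $l_0<1$ with $\overline{B_{l_0}(x_1)}\subset U$. Given parameters $\theta_p\in(0,1/M]$ and $\lambda_p\in(0,\lambda_*]$, we set for $g\in G$
\[
x_{pg}:=x_p+l_pg,\qquad a_{pg}:=a_pw_g(\theta_p),\qquad l_{pg}:=\lambda_pl_p.
\]
We always require $\theta_{pg}\le\theta_p$. The constant $\lambda_*\le1/(4kd)$ is fixed below. The closed balls $\overline{B_{l_{pg}}(x_{pg})}$, $g\in G$, are disjoint and lie in $B_{l_p}(x_p)$.

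Generate an infinite random word by appending the letter $g$ to $p$ with probability $w_g(\theta_p)$. Let $\mu$ be the law of the limit of the centres, so that $\mu(B_{l_p}(x_p))=a_p$. Let $\rho_p$ be the image of $a_p^{-1}\mu|_{B_{l_p}(x_p)}$ under $x\mapsto(x-x_p)/l_p$. The centres form a martingale. Hence $\rho_p$ has barycentre zero and
\[
\int|x|^2\,d\rho_p\le\sum_{j\ge0}\lambda_*^{2j}\,\frac{M\theta_p}{4}\le M\theta_p.
\]
The measure $\rho_p$ is the mixture, with weights $w_g(\theta_p)$, of the images of $\rho_{pg}$ under $x\mapsto g+\lambda_px$. Taylor's formula therefore gives
\begin{equation}\label{eq:rho}
\|\rho_p-\sigma_{\theta_p}\|_*\le C\lambda_p^2\theta_p\le c_0\theta_p/2,
\end{equation}
where we fix $\lambda_*=\lambda_*(d,k)$ so that the second inequality holds.

A \emph{section} is a finite set of words that contains exactly one prefix of every infinite word.

\begin{lemma}\label{lem:section}
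Let $t>0$ and $\tau_p:=ta_pl_p^{-d}$. Let $\Cp$ be a section with
\begin{equation}\label{eq:stop}
\tau_p^{2/d}\le c_0\theta_p/2\qquad\text{for all }p\in\Cp.
\end{equation}
Then there is a union $\omega_t$ of $M\cdot\#\Cp$ balls with disjoint closures in $U$, of total volume $t$, such that for $2\le m\le k$ and $f\in C^m(\overline U)$
\begin{equation}\label{eq:error}
|\pair{\nu_t-\mu}{f}|\le C\sum_{p\in\Cp}a_p\,(\lambda_p^2\theta_p+\tau_p^{2/d})\,l_p^m\,\varpi(l_p),
\end{equation}
where $\varpi$ is the modulus of continuity of $\nabla^mf$. For each $p\in\Cp$ one of the balls has centre $x_p$ and volume at least $(1-M\theta_p)a_pt$.
\end{lemma}
\begin{proof}
The balls $B_{l_p}(x_p)$, $p\in\Cp$, are disjoint and $\sum_{p\in\Cp}a_p=1$. By \eqref{eq:rho} and \eqref{eq:stop}, Lemma~\ref{lem:moments} applies to $\rho_p$, $\theta_p$, $\tau_p$. Map the resulting balls into $B_{l_p}(x_p)$ by $x\mapsto x_p+l_px$. Their total volume becomes $\tau_pl_p^d=a_pt$, and the central one has the stated size. The function $f(x_p+l_p\,\cdot)$ differs from its Taylor polynomial of degree $m$ by at most $Cl_p^m\varpi(l_p)$ in $C^2(\overline B)$. Multiplying \eqref{eq:moments} by $a_p$ and summing gives \eqref{eq:error}.
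\end{proof}

\subsection{Smooth data}

\begin{lemma}\label{lem:smooth}
Let $K\ge1$, $\alpha>1$, $\delta\in(0,1)$ and $k>d\alpha K$. There are a cloud and a probability measure $\mu$ with
\begin{equation}\label{eq:smooth}
N(t)\le CL^{\ln M/\ln\alpha},\qquad \sup_{\|f\|_{C^k}\le1}|\pair{\nu_t-\mu}{f}|=o(t^K).
\end{equation}
One ball of $\omega_t$ has centre $x_1$ and volume at least $(1-\delta)t$.
\end{lemma}
\begin{proof}
For all words with $j$ letters take $\theta_j:=\delta2^{-j-1}/M$ and $l_j:=l_0^{\alpha^j}$. Then $\lambda_j=l_j^{\alpha-1}\le\lambda_*$ if $l_0$ is small. The numbers $s_j:=(c_0\theta_j/2)^{d/2}l_j^d$ decrease to zero. For $s_{j+1}<t\le s_j$ let $\Cp$ consist of all words with $j$ letters. Since $a_p\le1$, condition \eqref{eq:stop} holds.

By \eqref{eq:error} with $m=k$, the supremum in \eqref{eq:smooth} is at most $Cl_j^k$. From $t>s_{j+1}\ge c2^{-jd/2}l_j^{d\alpha}$ we get
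\[
l_j^kt^{-K}\le C2^{jdK/2}\,l_j^{k-d\alpha K}\to0\qquad\text{as }j\to\infty.
\]
From $t\le l_j^d$ we get $\alpha^j\le CL$, so $N(t)=M^{j+1}\le CL^{\ln M/\ln\alpha}$. Finally, the word $0\cdots0$ gives a ball with centre $x_1$ and volume at least $t\prod_{i\le j}(1-M\theta_i)\ge(1-\delta)t$.
\end{proof}

The choice $d=3$, $K=1$, $k=4$, $\alpha=5/4$ proves the existence statement in Theorem~\ref{thm:A}(c). The choice $\alpha=k/(2dK)$ with $k$ large proves Theorem~\ref{thm:B}(a), because
\[
\frac{\ln M}{\ln\alpha}=\frac{d\ln(k+1)}{\ln k-\ln(2dK)}\to d\qquad\text{as }k\to\infty.
\]

\subsection{Data of class $C^3$ in dimension $d=3$}

For $C^3$ data Lemma~\ref{lem:smooth} leaves no room. We now let the parameters depend on the mass, so that light satellites pass through the scales much faster than heavy ones.

\begin{proof}[Proof of the existence statement in Theorem~\ref{thm:A}(b)]
Use the grid with $k=4$, fix $0<\delta\le\min(1/M,\lambda_*,1/e)$, and set
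\[
\theta_p:=\lambda_p:=\delta a_p^{2/3}.
\]
Then $\tau_p^{2/3}=\delta^{-1}\theta_pt^{2/3}l_p^{-2}$. So \eqref{eq:stop} reads $t\le c_1l_p^3$ with $c_1:=(c_0\delta/2)^{3/2}\le1$. For $t\le c_1l_0^3$ we use the section
\[
\Cp:=\{p:\ c_1(\lambda_pl_p)^3<t\le c_1l_p^3\}.
\]
For $p\in\Cp$ we have
\[
(\lambda_p^2\theta_p+\tau_p^{2/3})\,l_p^3=(\lambda_pl_p)^3+\delta^{-1}(\lambda_pl_p)\,t^{2/3}\le Ct.
\]
A fixed word does not belong to $\Cp$ once $t$ is small. Hence the least number of letters of a word in $\Cp$ tends to infinity, and $\max_{p\in\Cp}l_p\to0$. Now \eqref{eq:error} with $m=3$ gives $\pair{\nu_t-\mu}{f}=o(t)$ for every $f\in C^3(\overline U)$.

It remains to count the words $p\in\Cp$. They satisfy $l_p\ge t^{1/3}\ge e^{-L}$. Each letter shortens the length by a factor at least $e$, so $p$ has at most $L$ letters. A nonzero letter changes the mass from $a$ to $\delta a^{5/3}$, and the letter $0$ does not increase it. So a word $q$ with $i\ge1$ nonzero letters has $\ln(1/a_q)\ge(5/3)^{i-1}$.

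Suppose that $p$ has $n\ge2$ nonzero letters, and let $q$ be the prefix preceding the last of them. Then $l_p\le\lambda_q\le a_q^{2/3}$, whence $\frac23(5/3)^{n-2}\le L$ and $n\le C\ln L$. Therefore
\[
N(t)=M\cdot\#\Cp\le M(L+1)(1+ML)^{C\ln L}\le e^{C(\ln L)^2}.\qedhere
\]
\end{proof}

\section{The sharp exponent for remainders of high order}\label{sec:exponent}

We prove Theorem~\ref{thm:B}(b). If there are few holes, then some polynomial of low degree is small on them. We transfer this information to larger and larger volumes, lowering the degree at each step, until the degree is bounded and we reach a contradiction.

We may assume $x_1=0$, so that $U\subset B_{1/2}(0)$. For a polynomial $P$ on $\VC^d$ let $\|P\|$ be the maximum of $|P|$ on the closed complex unit ball. If $\|P\|=1$ and $\deg P\le m$, then the maximum principle on complex lines and Cauchy's estimates give
\begin{equation}\label{eq:bernstein}
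|P(z)|\le\max(1,|z|)^m\ \text{ on }\VC^d,\qquad \|P\|_{C^k(\overline U)}\le C(d,k).
\end{equation}

\subsection{Auxiliary results on polynomials}

In the next two lemmas $m\ge1$ is real and $C$ depends only on $d$.

\begin{lemma}\label{lem:exceptional}
Let $\deg P\le m$ and $r>0$. There is a set $Z\subset U$ with $|Z|\le Cm^{d+2}r$ such that $|\partial^\alpha P(x)|\le r^{-|\alpha|}|P(x)|$ for all $x\in U\setminus Z$ and all multi-indices $\alpha$.
\end{lemma}
\begin{proof}
Let $\deg R\le m$ and restrict $R$ to a real line parallel to the $i$-th axis. If the restriction is constant, then $\partial_iR=0$ on the line. Otherwise let $z_j$ be its complex roots. Then
\[
|\partial_iR|\le|R|\sum_j|x_i-z_j|^{-1}\le|R|/r
\]
unless $x_i$ is within distance $mr$ of a root. This excludes a set of length at most $2m^2r$. Apply Fubini's theorem, and take the union over all $i$ and over the at most $(m+1)^d$ nonzero derivatives $R$ of $P$, including $P$ itself. The claim follows by induction on $|\alpha|$.
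\end{proof}

We use H\"ormander's theorem \cite[Thm.~4.4.2]{Ho} in the following form. Let $\varphi$ be plurisubharmonic on $\VC^d$, and let $F$ be a $\bar\partial$-closed $(0,1)$-form with $\int|F|^2e^{-\varphi}<\infty$. Then there is $v\in L^2_{\rm loc}(\VC^d)$ with $\bar\partial v=F$ and
\begin{equation}\label{eq:hormander}
\int_{\VC^d}|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\VC^d}|F|^2e^{-\varphi}.
\end{equation}
The next lemma is Bombieri's construction \cite{Bo}, with the dependence on the degree made explicit.

\begin{lemma}\label{lem:root}
Let $\|P\|=1$, $\deg P\le m$ and $0<\vartheta\le1$. There is a polynomial $Q$ with
\[
\|Q\|=1,\qquad\deg Q\le\vartheta m+2,\qquad\int_{\{z\in\VC^d:\,|z|<1\}}|Q|^2|P|^{-2\vartheta}\le Cm^2.
\]
\end{lemma}
\begin{proof}
Choose $z_0$ with $|z_0|\le1$ and $|P(z_0)|=1$. By \eqref{eq:bernstein}, $|P|\le e$ for $|z|\le1+1/m$. By Cauchy's estimate, $|P|\ge1/2$ for $|z-z_0|\le2r_0$, where $r_0=c/m$. Let $\chi$ be a cut-off function supported in this ball, with $\chi=1$ for $|z-z_0|\le r_0$ and $|\nabla\chi|\le Cm$. Put
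\[
\varphi:=2\vartheta\ln|P|+2d\ln|z-z_0|,\qquad F:=\bar\partial\chi.
\]
Then $\int|F|^2e^{-\varphi}\le Cm^2$. Let $v$ be as in \eqref{eq:hormander}. The function $Q:=\chi-v$ is entire, and $v$ is holomorphic near $z_0$. Since $|z-z_0|^{-2d}$ is not integrable at $z_0$, we have $v(z_0)=0$ and $Q(z_0)=1$. Using $|z-z_0|^2\le2(1+|z|^2)$ we obtain
\[
\int_{\VC^d}|Q|^2|P|^{-2\vartheta}(1+|z|^2)^{-d-2}\le Cm^2.
\]
By \eqref{eq:bernstein} it follows that $\int|Q|^2(1+|z|^2)^{-\vartheta m-d-2}<\infty$. The homogeneous parts of $Q$ are orthogonal on spheres, so those of degree at least $\vartheta m+2$ vanish. Finally divide $Q$ by $\|Q\|\ge1$.
\end{proof}

\subsection{Descent in the degree}

Fix a cloud of order $K\ge30d$ and put $\vartheta:=15d/K=K^{-\beta}$. Then
\begin{equation}\label{eq:theta}
0<\beta<1,\qquad\vartheta\le\tfrac12,\qquad\vartheta(K-4)\ge15d-2\ge10d+4.
\end{equation}
We write $q_P(t):=\pair{\nu_t}{|P|^2}$. A pair $(m,s)$ is called \emph{admissible} if there is a polynomial $P$ with $\|P\|=1$, $\deg P\le m$ and $q_P(s)\le s^2$.

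\begin{lemma}\label{lem:descent}
There is $t_*>0$ such that the following holds for $0<t\le t_*$ and $1\le m\le t^{-1/(d+2)}$. If $(m,t^K)$ is admissible, then $m>5$ and $(\vartheta m+2,t)$ is admissible.
\end{lemma}
\begin{proof}
Let $s:=t^K$ and let $P$ be a polynomial for the pair $(m,s)$. All constants below are independent of $P$ and $m$. By \eqref{eq:HK} and \eqref{eq:bernstein},
\[
|q_P(\tau)-a-b\tau|\le C\tau^K\qquad\text{for }0<\tau\le t_0,
\]
where $a=T_1(|P|^2)\ge0$ and $b=T_2(|P|^2)$. From $q_P(s)\le s^2$ and $q_P(2s)\ge0$ we get $a+bs\le Cs^2$ and $a+2bs\ge-Cs^2$. Hence $a\le Cs^2$ and $b\le Cs$, and so
\begin{equation}\label{eq:transfer}
q_P(t)\le Ct^K.
\end{equation}

Let $Z$ be the set of Lemma~\ref{lem:exceptional} for $r:=t^5$, and put
\[
E:=\{x\in U\setminus Z:\ |P(x)|^2\le t^{K-4}\}.
\]
By \eqref{eq:transfer}, Chebyshev's inequality and $\nu_t\le t^{-1}dx$,
\begin{equation}\label{eq:bad}
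\nu_t(U\setminus E)\le Ct^4+Cm^{d+2}t^4\le Ct^3.
\end{equation}
In particular $E$ is not empty. If $m\le5$, then the Taylor series of $P$ at a point of $E$ gives $1=\|P\|\le Cr^{-5}t^{(K-4)/2}\le Ct^3$, because $K\ge60$. This is false for small $t$, so $m>5$.

Let $x\in E$. The Taylor series also gives $|P|^2\le e^{2d}t^{K-4}$ on the complex polydisc of radius $r$ about $x$, which lies in the unit ball. Let $Q$ be given by Lemma~\ref{lem:root}. The mean value inequality on this polydisc, \eqref{eq:theta} and $m^2\le1/t$ yield
\[
|Q(x)|^2\le Cr^{-2d}\,t^{\vartheta(K-4)}\,m^2\le Ct^3.
\]
On the rest of $U$ we have $|Q|\le1$. With \eqref{eq:bad} we conclude that $q_Q(t)\le Ct^3\le t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}(b)]
Let $s$ be small, $N:=N(s)$ and $L:=\ln(1/s)$. The polynomials of degree at most $\lfloor N^{1/d}\rfloor$ in each variable form a space of dimension greater than $N$. So one of them, $P_0$, has $\|P_0\|=1$ and vanishes at the centres of all holes of $\omega_s$. By \eqref{eq:bernstein}, $|P_0|\le Cs^{1/d}$ on $\omega_s$. Hence $P:=P_0^{d+1}$ satisfies $\|P\|=1$ and $q_P(s)\le Cs^{2+2/d}\le s^2$. Thus $(d(d+1)N^{1/d},s)$ is admissible.

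Choose $L_*\ge1$ such that $e^{-L_*}\le t_*$ and $(K\ell+4)^{d+2}\le e^\ell$ for all $\ell\ge L_*$. Put $\eps:=(K^2L_*)^{-\beta}$. We may assume $L\ge KL_*$. It suffices to show that
\[
d(d+1)N^{1/d}>\eps L^\beta.
\]
Suppose this fails, and set
\[
L_j:=K^{-j}L,\qquad s_j:=e^{-L_j},\qquad m_j:=\eps L_j^\beta+4.
\]
Then $(m_0,s_0)$ is admissible, $s_j=s_{j+1}^K$, and $\vartheta m_j+2\le m_{j+1}$ since $\vartheta=K^{-\beta}\le1/2$.

Let $n\ge0$ be the largest integer with $L_{n+1}\ge L_*$. For $j\le n$ we have $s_{j+1}\le t_*$ and $m_j\le KL_{j+1}+4\le s_{j+1}^{-1/(d+2)}$. By Lemma~\ref{lem:descent} and induction, $(m_j,s_j)$ is admissible and $m_j>5$ for all $j\le n$. But $L_n<K^2L_*$, so $m_n<5$. This is a contradiction.
\end{proof}

\begin{remark}
The lower bounds do not depend on the holes being round. The proofs of Theorem~\ref{thm:A}(b),(c) and Theorem~\ref{thm:B}(b) use only that the holes have diameter $O(t^{1/d})$. The proof of Theorem~\ref{thm:A}(a) uses only a cover by $N(t)$ balls of total volume $O(t)$. So all these bounds hold for measurable holes, provided that each hole lies in a ball whose volume is at most a fixed multiple of its own.
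\end{remark}

\section{Taylor expansion of the cost functionals $J_1$ and $J_2$}

Let $d\in\{2,3\}$. Put $H:=L^2(\Dsf)$ for $J=J_1$ and $H:=L^2(\Gamma_N)$ for $J=J_2$, so that $J(\Omega)=\|u_\Omega-u_r\|_H^2$ with $u_r\in H$. For $\psi\in H$ let $S\psi\in H^1_\Gamma(\Dsf)$ solve
\[
\int_\Dsf\nabla S\psi\cdot\nabla\phi+\gamma\,(S\psi)\,\phi\,dx=(\psi,\phi)_H\qquad\text{for all }\phi\in H^1_\Gamma(\Dsf),
\]
where $H^1_\Gamma(\Dsf)$ is the subspace of $H^1(\Dsf)$ with zero trace on $\Gamma$. By interior $H^2$ regularity and $d\le3$, the operator $S:H\to C(\overline U)$ is compact. For $J_2$ it is also bounded into $C^k(\overline U)$ for every finite $k$. Its adjoint $S^*$ maps weakly convergent probability measures on $\overline U$ to norm convergent elements of $H$.

Let $c_U=\pm(f_1-f_2)$ be the value of $f_{\Omega_t}-f_\Omega$ on $\omega_t$. Testing the equation for $u_{\Omega_t}-u_\Omega$ with $S\psi$ shows that
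\begin{equation}\label{eq:difference}
u_{\Omega_t}-u_\Omega=c_U\,t\,S^*\nu_t\qquad\text{in }H.
\end{equation}
For a single ball shrinking to $x\in U$ this gives the topological state derivative $d_xu_\Omega=c_US^*\delta_x$ of \cite{BMS,St}, and $DJ(\Omega)=2c_US(u_\Omega-u_r)$ on $U$. For a probability measure $\mu$ on $\overline U$ we write
\[
d_\mu u_\Omega:=c_US^*\mu=\int d_xu_\Omega\,d\mu(x).
\]
If $U_1,\dots,U_n$ are disjoint balls of the same kind as $U$, each carrying a cloud, then $\Omega_{t_1,\dots,t_n}$ denotes the simultaneous perturbation with volumes $t_1,\dots,t_n$.

\begin{theorem}\label{thm:PDE}
\begin{itemize}
\item[(a)] A cloud is $C^k$-Taylor if and only if $J_1(\Omega_t)$ is a quadratic polynomial in $t$ up to $o(t^2)$ for every $u_r\in L^2(\Dsf)$ with $DJ_1(\Omega)\in C^k(\overline U)$. If this holds for $k=\infty$ with remainder $O(t^{K+1})$, $K\ge2$, then the cloud has order $K$. Hence Theorem~\ref{thm:A} and Theorem~\ref{thm:B}(b) apply to $J_1$.
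\item[(b)] Let $d=3$, $k\ge3$, $J\in\{J_1,J_2\}$ and $DJ(\Omega)\in C^k(\overline{U_i})$ for $i=1,\dots,n$. In each $U_i$ take the cloud constructed for Theorem~\ref{thm:A}, with limit measure $\mu_i$. Then
\begin{equation}\label{eq:multi}
\begin{split}
J(\Omega_{t_1,\dots,t_n})=J(\Omega)&+\sum_{i=1}^n2t_i\,(u_\Omega-u_r,d_{\mu_i}u_\Omega)_H\\
&+\sum_{i,j=1}^nt_it_j\,(d_{\mu_i}u_\Omega,d_{\mu_j}u_\Omega)_H+o(t_1^2+\dots+t_n^2).
\end{split}
\end{equation}
\item[(c)] Let $d\in\{2,3\}$ and $J=J_2$. With the clouds constructed for Theorem~\ref{thm:B}(a), formula \eqref{eq:multi} holds for every $u_r\in L^2(\Gamma_N)$ with remainder $O(t_1^{K+1}+\dots+t_n^{K+1})$.
\end{itemize}
\end{theorem}
\begin{proof}
By linearity \eqref{eq:difference} extends to several clouds. If $\nu^i_t$ denotes the measures of the $i$-th cloud, then
\begin{equation}\label{eq:exact}
J(\Omega_{t_1,\dots,t_n})-J(\Omega)=\sum_it_i\pair{\nu^i_{t_i}}{DJ(\Omega)}+\Big\|\sum_ic_{U_i}t_iS^*\nu^i_{t_i}\Big\|_H^2.
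\end{equation}

\emph{ad (a):} We use \eqref{eq:exact} with $n=1$. Its last term is always $O(t^2)$. It equals $t^2\|d_\mu u_\Omega\|_H^2+o(t^2)$ if $\nu_t\to\mu$ weakly. With Lemma~\ref{lem:uniform} this proves the ``only if'' part.

Conversely, extend a given $f\in C^k(\overline U)$ to a function in $C^k_c(\Dsf)$ and set
\[
u_r:=u_\Omega-(2c_U)^{-1}(-\Delta+\gamma)f.
\]
Then $DJ_1(\Omega)=f$ on $U$. By \eqref{eq:exact} the hypothesis of Lemma~\ref{lem:uniform}(a) holds, so $\nu_t$ converges weakly. A second use of \eqref{eq:exact} now gives \eqref{eq:taylor}. For the statement on the order, note that the last term of \eqref{eq:exact} does not depend on $u_r$. So it suffices to subtract the expansion for the target $u_\Omega$ from the one for the target above.

\emph{ad (b):} These clouds have $T_2=0$, so $\pair{\nu^i_t}{DJ(\Omega)}=\pair{\mu_i}{DJ(\Omega)}+o(t)$. Moreover $S^*\nu^i_t\to S^*\mu_i$ in $H$. Inserting both facts into \eqref{eq:exact} gives \eqref{eq:multi}.

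\emph{ad (c):} Since $S:H\to C^k(\overline{U_i})$ is bounded, \eqref{eq:smooth} gives $\|S^*(\nu_t^i-\mu_i)\|_H\le Ct^K$. Hence
\[
u_{\Omega_{t_1,\dots,t_n}}=u_\Omega+\sum_it_i\,d_{\mu_i}u_\Omega+O\Big(\sum_it_i^{K+1}\Big)\qquad\text{in }H,
\]
and the claim follows by expanding the square.
\end{proof}

The first order terms in \eqref{eq:multi} are the averages $\pair{\mu_i}{DJ(\Omega)}$. By Remark~\ref{rem:atoms}, no Taylor cloud in dimension three produces an exact point value. For $k\ge4$, however, our measure $\mu_i$ has mass at least $1-\delta$ at the centre of $U_i$.

\section*{Conclusion}

The intermediate term found in \cite{St} for $d=3$ cannot be removed for all data by a bounded number of balls, however their centres and radii are chosen. It can be removed by a growing number, and the required growth changes between $C^2$, $C^3$ and $C^4$ data. For smooth volume integrals and remainders of arbitrarily high order, the critical power of $\ln\frac1t$ is the dimension.

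We have not determined the best constants in the exponents of Theorem~\ref{thm:A}(b),(c), and for $k=\infty$ our exponent $c$ depends on the cloud. The endpoint $\kappa=d$ in Theorem~\ref{thm:B} is also left open. We prove no lower bound for $J_2$, whose topological derivatives all solve $\Delta f=\gamma f$; for $\gamma=0$ a single ball already gives an exactly quadratic formula.

\begin{thebibliography}{99}
\bibitem{AKLL} H. Ammari, H. Kang, H. Lee and M. Lim. Enhancement of near cloaking using generalized polarization tensors vanishing structures. Part I: The conductivity problem. arXiv:1104.3936.
\bibitem{BGS} P. Baumann, P. Gangl and K. Sturm. Complete topological asymptotic expansion for $L_2$ and $H^1$ tracking-type cost functionals in dimension two and three. arXiv:2111.08418.
\bibitem{BMS} P. Baumann, I. Mazari-Fouquer and K. Sturm. The topological state derivative: an optimal control perspective on topology optimisation. arXiv:2211.09909.
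\bibitem{Bo} E. Bombieri. Algebraic values of meromorphic maps. \emph{Invent. Math.} 10 (1970).
\bibitem{CLN} A. Canelas, A. Laurain and A. A. Novotny. A new reconstruction method for the inverse source problem from partial boundary measurements. \emph{Inverse Problems} 31 (2015).
\bibitem{CN} L. Chesnel and S. A. Nazarov. Team organization may help swarms of flies to become invisible in closed waveguides. arXiv:1510.04540.
\bibitem{GGM} S. Garreau, P. Guillaume and M. Masmoudi. The topological asymptotic for PDE systems: the elasticity case. \emph{SIAM J. Control Optim.} 39 (2001).
\bibitem{GP} A. Goncharov and Y. Paksoy. Paw{\l}ucki--Ple\'sniak extension operator for non-Markov sets. arXiv:2212.04109.
\bibitem{GU} A. Goncharov and Z. Ural. Mityagin's extension problem. Progress report. arXiv:1606.08606.
\bibitem{HLN} M. Hinterm\"uller, A. Laurain and A. A. Novotny. Second-order topological expansion for electrical impedance tomography. \emph{Adv. Comput. Math.} 36 (2012).
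\bibitem{Ho} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. Third edition, North-Holland, 1990.
\bibitem{Sk} H. Skoda. Estimations $L^2$ pour l'op\'erateur $\bar\partial$ et applications arithm\'etiques. In \emph{S\'eminaire Pierre Lelong 1975/76}, Lecture Notes in Math. 578, Springer, 1977.
\bibitem{SZ} J. Soko{\l}owski and A. \.Zochowski. On the topological derivative in shape optimization. \emph{SIAM J. Control Optim.} 37 (1999).
\bibitem{St} K. Sturm. Second order Taylor-like topological expansion with multiple holes. arXiv:2606.09363.
\bibitem{Wa} M. Waldschmidt. Propri\'et\'es arithm\'etiques de fonctions de plusieurs variables (II). In \emph{S\'eminaire Pierre Lelong 1975/76}, Lecture Notes in Math. 578, Springer, 1977.
\end{thebibliography}

\end{document}
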